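# Online Convex Optimization with a Hidden Linear Transform: Minimax Regret in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Online convex optimization with a hidden linear transform is the memoryless core of adaptive linear control. A learner picks an action in a convex subset of $\mathbb R^d$, observes its noisy image under an unknown linear map, and pays an adversarially chosen convex function of that image. The known efficient algorithm has regret of order $d^{3/2}\sqrt T$ times a factor that grows with the output dimension, whereas the lower bound is $d\sqrt T$. We close this gap. For noise level $\sigma$ and $G$-Lipschitz losses, the minimax regret is
$$\min\{GT,\ (\sigma d+G)\sqrt T+Gd\}$$
up to logarithmic factors, and a polynomial-time algorithm attains it. The output space may be infinite-dimensional, and the map is fitted only $O(\log\log T)$ times. The algorithm is pessimistic, which keeps every subproblem convex. We show that Gibbs sampling estimates an action poorly only if that action has at some time been far behind the leader. A learner with small tracking regret then gains enough against that action to pay for the error. The same $d\sqrt T$ rate follows for batched linear bandits and for learning under unknown safety constraints.

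## 1 Introduction

In many sequential problems the objective is revealed to the learner, but the system that connects decisions to outcomes is unknown. For example, an operator selects an input profile, a plant responds with a trajectory, and the trajectory is charged according to prices that change from day to day. For a linear plant and convex charges, this is *online convex optimization with a hidden linear transform*. Plevrakis and Hazan [23] studied it for a fixed cost, and Cassel, Cohen and Koren studied it for stochastic [6] and adversarial [7] costs. In all three papers it isolates the exploration problem that arises in controlling an unknown linear system.

These works obtain the optimal rate $\sqrt T$ efficiently, but their dependence on dimension does not match the lower bound. The difficulty is that an optimistic loss is a convex function minus a norm, and so is not convex. The algorithm of [7] replaces the norm by $2d$ linear functions, and its regret scales as $d^{3/2}\sqrt T$ times a factor that grows with the output dimension. Sharper vector-valued concentration can address the last factor. It does not remove the three factors of $\sqrt d$ that come from the confidence radius, the elliptical potential and the linear relaxation. The lower bound, inherited from linear bandits, is $d\sqrt T$ [10, 24].

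In this work, we show that the lower bound is attainable in polynomial time. We add the error bound to the estimated loss instead of subtracting it. Exploration comes from a Gibbs distribution, and the cost of pessimism is cancelled by a negative term in the regret of gradient descent.

**Contributions.**

1. **A confidence bound in terms of past gaps.** After $n$ rounds of Gibbs sampling, least squares has error $\tilde O(\sigma d/\sqrt n)$ on all actions that stayed near the leader. Elsewhere, the bound grows linearly in the largest past gap (Theorem 1). It is convex in the action and does not involve the output dimension.

2. **Minimax regret in polynomial time.** We give an efficient algorithm with regret $\tilde O((\sigma d+G)\sqrt T+Gd)$ against adversarial losses (Theorem 2). This is optimal up to logarithmic factors in $d,T,\sigma$ and $G$ simultaneously (Theorem 3).

3. **Batched and safe learning.** The algorithm also achieves $\tilde O(d\sqrt T)$ regret for linear bandits with $O(\log\log T)$ batches, and under unknown constraints that must hold in every round (Corollaries 1 and 2).

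### 1.1 Related work

**Hidden linear transforms.** The closest work is [7], which builds on [6, 23]. Bounding the estimation error once in the output norm and passing it to every Lipschitz objective is common to these papers and to vector-valued Bayesian optimization [9], including its Hilbert-space version [26]. We use this step as well.

**Efficient linear bandits.** For linear losses, exponential weights attains $\tilde O(d\sqrt T)$ regret in polynomial time [14]. It relies on unbiased loss estimates, which a nonlinear loss does not preserve. The efficient batched algorithm of [13] and the efficient safe algorithms of [11, 20] have regret $\tilde O(d^{3/2}\sqrt T)$.

**Techniques.** Separating the design from the noise goes back to [2], and our epoch lengths follow [8]. Error bounds that grow with the estimated gap appear in [1, 13], Gaussian widths of designs in [25], and online learning by log-concave sampling in [21]. In bandit convex optimization, negative regret has been used with restarts to handle distant comparators [5, 15]. We obtain negative regret from the tracking property of gradient descent [27] and need no restarts. Our main geometric input is a mean-width theorem of E. Milman [19].

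## 2 Problem formulation

**Problem formulation.** Let $K$ be a compact convex subset of the Euclidean unit ball of $\mathbb R^d$. Without loss of generality, $K$ spans $\mathbb R^d$. Densities and volumes on $K$ refer to Lebesgue measure on its affine hull. Let $\mathcal Y$ be a separable normed space and $Q:\mathbb R^d\to\mathcal Y$ an unknown linear map.

In round $t=1,\dots,T$, an adversary chooses a loss $\ell_t:K\times\mathcal Y\to\mathbb R$. This choice may depend on $Q$ and on the past actions. The learner then chooses $a_t\in K$ without seeing $\ell_t$. Afterwards it observes the function $\ell_t$ and the output
$$y_t=Qa_t+w_t(a_t),$$
and incurs the loss $f_t(a_t)$, where $f_t(a)=\ell_t(a,Qa)$.

**Practical implication.** The setting of [7] has $\mathcal Y=\mathbb R^{d_y}$ and losses that depend only on the output. Our formulation also covers action costs and function-valued outputs, such as the trajectory generated by an input profile. An unknown offset is handled by appending a constant coordinate to the action. Taking $\mathcal Y=\mathbb R$ and $\ell_t(a,y)=y$ gives the stochastic linear bandit.

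**Performance metric.** The regret is
$$\mathcal R_T=\sum_{t=1}^Tf_t(a_t)-\min_{a\in K}\sum_{t=1}^Tf_t(a).$$

**Assumption 1 (Observation model).** The random functions $w_1,\dots,w_T$ are independent of each other and of the internal randomness of both players. For all fixed $a_1,\dots,a_T\in K$, $c\in\mathbb R^T$ and $u>0$,
$$\mathbb P\Big(\Big\|\sum_tc_tw_t(a_t)\Big\|_{\mathcal Y}>\sigma u\|c\|_2\Big)\le2e^{-u^2/2}.$$

**Remark 1.** In a Hilbert space, this holds for centered noise of norm at most $\sigma$ [22]. It also holds for centered Gaussian noise whose covariance has trace at most $\sigma^2$. In $\mathbb R^m$ with the maximum norm, it holds for $\sigma_0$-sub-Gaussian coordinates with $\sigma^2=\sigma_0^2\log_2(2m)$.

**Assumption 2 (Regularity).** Each $\ell_t$ is jointly convex and is $1$-Lipschitz in its second argument. Each $f_t$ is $G$-Lipschitz on $K$.

**Remark 2.** If $\ell_t$ depends only on the output, any $G\ge\|Q\|_{\mathrm{op}}$ is valid. In all cases $\mathcal R_T\le2GT$.

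**Notation.** The learner knows $\sigma,G>0$, $T\ge4$ and a confidence level $\delta\in(0,1/2]$. We write $L=\log(dT/\delta)$ and $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$. The symbols $c,C$ denote positive universal constants whose values may change, and $\tilde O$ hides powers of $L$.

## 3 Confidence bound from Gibbs sampling

**Gibbs distributions.** Fix a scale $R>0$. For a continuous convex *gap function* $\Delta:K\to[0,\infty)$, define the log-concave density
$$p_\Delta(a)\propto\exp\Big(-\frac dR\Delta(a)-\frac d2\|a\|^2\Big),\qquad a\in K.$$
This distribution may put very little mass near a given action with a small gap. Its $d$-th moments nevertheless dominate that action.

**Lemma 1.** *Let $X\sim p_\Delta$. For all $a\in K$ and $\theta\in\mathbb R^d$,*
$$|\langle a,\theta\rangle|\le13\Big(1+\frac{\Delta(a)}R\Big)\big(\mathbb E|\langle X,\theta\rangle|^d\big)^{1/d}.$$

**Vector-valued least squares.** We call a set $I$ of $n$ consecutive rounds an *exploring batch* if it has two properties.

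1. Each round $s\in I$ has a gap function $\Delta_s\le7R\sqrt T$ determined by the past. Given the past, $a_s$ is drawn from $p_{\Delta_s}$ with probability $1/2$, and is an arbitrary point of $K$ otherwise.
2. The collection $(a_s,\Delta_s)_{s\in I}$ is independent of $(w_s)_{s\in I}$.

The least-squares estimate from the batch is
$$\hat Qa=\sum_{s\in I}\langle a_s,V^{\dagger}a\rangle\,y_s,\qquad V=\sum_{s\in I}a_sa_s^\top,\tag{1}$$
where $V^\dagger$ is the pseudoinverse.

**Theorem 1.** *Let Assumption 1 hold. There are universal constants $C_1,C_2$ such that, for every exploring batch with $n\ge C_1dL$, with probability at least $1-\delta/(2T)$,*
$$\|\hat Qa-Qa\|_{\mathcal Y}\le\frac{C_2\sigma dL^2}{\sqrt n}\Big(1+\frac1R\max_{s\in I}\Delta_s(a)\Big)\qquad\text{for all }a\in K.$$

Lemma 1 and Theorem 1 are proved in Appendix B. An action with a small gap can lie of order $d$ standard deviations from the sampled points. A confidence ellipsoid of radius $\sigma\sqrt d$ would therefore give only $\sigma d^{3/2}/\sqrt n$. We save a factor $\sqrt d$ because the set of all such actions has Gaussian width $\tilde O(d)$, the same order as its worst-case radius.

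## 4 Algorithm and regret analysis

We split time into consecutive epochs $I_0,I_1,\dots$ of lengths
$$n_0=\lceil C_1dL\rceil,\qquad n_k=\big\lceil2\sqrt{Tn_{k-1}}\,\big\rceil,$$
and truncate the last epoch at time $T$. The remaining parameters are
$$J=\lceil\log_2\log_2T\rceil,\quad\omega=C_2\sigma dL^2,\quad R=(24J\omega+G)\sqrt T,\quad\gamma=\frac2{3G\sqrt T}.$$

**Algorithm.** The learner builds surrogate losses $h_t$, with sums and gaps
$$H_t=\sum_{s\le t}h_s,\qquad\Delta_t=H_{t-1}-\min_KH_{t-1}.$$
For $t\in I_0$, set $h_t=\beta_t=0$. For $t\in I_k$ with $k\ge1$, let $\hat Q_t$ be the estimate (1) from epoch $I_{k-1}$ alone, and set
$$\beta_t(a)=\frac\omega{\sqrt{n_{k-1}}}\Big(1+\frac1R\max_{s\in I_{k-1}}\Delta_s(a)\Big),$$
$$h_t(a)=\inf_{b\in K}\big\{\ell_t(b,\hat Q_tb)+2G\|a-b\|\big\}+3\beta_t(a).\tag{2}$$
The infimum makes the estimated loss Lipschitz, and the last term makes it pessimistic.

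> **Algorithm 1 (Pessimistic sampling and tracking).** Choose any $x_1\in K$. For $t=1,\dots,T$:
> 1. Draw $X_t\sim p_{\Delta_t}$.
> 2. Play $a_t=X_t$ or $a_t=x_t$, each with probability $1/2$.
> 3. Store $y_t$, observe $\ell_t$, and form $h_t$.
> 4. Set $x_{t+1}=\arg\min_{x\in K}\{h_t(x)+\|x-x_t\|^2/(2\gamma)\}$.

### 4.1 Regret analysis

**Theorem 2.** *Let Assumptions 1–2 hold. Algorithm 1 fits $Q$ at most $J$ times, and with probability at least $1-\delta$,*
$$\mathcal R_T\le CL^4\big((\sigma d+G)\sqrt T+Gd\big).$$

The proof is in Appendix C and rests on one cancellation. Let $D(a)=\max_{t\le T}\Delta_t(a)$. By Theorem 1, the surrogates overcharge a comparator $a$ by at most $(R+D(a))/2$ in total. The sequence $x_t$ competes with strategies that switch once. One such strategy plays the best action for the period before the gap of $a$ peaks, and plays $a$ afterwards. This strategy beats $a$ by $D(a)$. Since $x_t$ is played half of the time, $D(a)$ cancels.

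The next result shows that no algorithm, efficient or not, can improve on Theorem 2 by more than logarithmic factors.

**Theorem 3 (Lower bound).** *Let $K$ be the unit ball, $\mathcal Y=\mathbb R$, and let the noise be $\mathcal N(0,\sigma^2)$. For all $d,T,\sigma,G$ and every algorithm, some instance satisfying Assumption 2 has*
$$\mathbb E\mathcal R_T\ge c\min\big\{GT,\ (\sigma d+G)\sqrt T+Gd\big\}.$$

Appendix D proves this by standard arguments, in the manner of [24]. Taking $\delta=1/T$ in Theorem 2 and using $\mathcal R_T\le2GT$ gives the matching upper bound in expectation.

**Efficient computation.** Suppose that $K$ has a membership oracle and contains a known ball of radius $r$ within its known affine hull. Suppose also that we can evaluate the losses and form linear combinations of outputs. Each step of Algorithm 1 is then a convex minimization or a log-concave sampling problem. The bound of Theorem 2 is attained in time polynomial in $d$, $T$, $\log(1/\delta)$ and $\log(1/r)$. Appendix F gives the details, including numerical errors.

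### 4.2 Special cases

**Arbitrary convex bodies and batched bandits.** The Euclidean normalization can be dropped when the outputs are bounded.

**Corollary 1.** *Let $K$ be a convex body, let Assumption 1 hold, and suppose $\|Qa\|_{\mathcal Y}\le1$ on $K$. For convex $1$-Lipschitz losses of the output, a polynomial-time algorithm has regret $\tilde O((1+\sigma)d\sqrt T)$ with probability at least $1-\delta$. For stochastic linear bandits, it uses at most $J+1$ batches.*

For a fixed convex action set, this improves the efficient batched rate $d^{3/2}\sqrt T$ of [13]. That paper also treats contexts, which we do not.

**Unknown safety constraints.** Let $S\subset\mathcal Y$ be a known closed convex set containing the ball of radius $\rho$ around the origin. Call an action *safe* if $Qa\in S$.

**Corollary 2.** *Let Assumptions 1–2 hold, with $0\in K$ and $\|Q\|_{\mathrm{op}}\le G$. Put $\kappa=1+G/\rho$. There is an algorithm that, with probability at least $1-\delta$, plays only safe actions and has regret*
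$$\tilde O\big((\kappa^2\sigma d+\kappa G)\sqrt T+\kappa Gd\big)$$
*against the best safe action. It runs in polynomial time given evaluations of the gauge of $S$.*

This covers online convex optimization with fixed unknown linear constraints [16] and safe linear bandits [11, 20]. For constant $\kappa$, it improves the dimension dependence of the latter from $d^{3/2}$ to $d$. Both corollaries are proved in Appendix E.

## 5 Conclusion and limitations

We determined the minimax regret of online convex optimization with a hidden linear transform, up to logarithmic factors, and attained it in polynomial time. Adversarial convex losses and outputs of any dimension cost no more than a scalar linear bandit plus ordinary online convex optimization.

The result has three main limitations. First, the adversary may react to the actions but not directly to the noise, because Theorem 1 needs a design that is independent of the noise in its own batch. Second, optimality is in terms of the single noise parameter $\sigma$, and finer bounds may hold for a particular covariance. Third, we treat the memoryless problem. We do not determine the optimal dimension dependence for competing with feedback policies along a single trajectory, which [7] also studies.

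## A Results from the literature

Throughout, $z$ is a standard Gaussian vector in $\mathbb R^d$.

**Fact 1 (Log-concave variables; see [18]).** Let $Y$ be a real log-concave random variable. Then $\|Y\|_{L_q}\le Cq\|Y\|_{L_2}$ for $q\ge1$. Moreover, $\mathbb P(|Y|\ge2c_0\|Y\|_{L_2})\ge3/4$ for a universal $c_0\in(0,1/2]$.

**Fact 2 (Mean width of the $L_d$-centroid body [19]).** If $Y\in\mathbb R^d$ is log-concave with mean zero and identity covariance, then
$$\mathbb E_z\big(\mathbb E_Y|\langle Y,z\rangle|^d\big)^{1/d}\le Cd\log^2(1+d).$$

**Fact 3 (Talagrand's comparison theorem; see [17]).** Let $0\in A\subset\mathbb R^d$ be bounded. Let $(Z_v)_{v\in A}$ be a continuous real process with $Z_0=0$ such that
$$\mathbb P\big(|Z_v-Z_{v'}|>\nu u\|v-v'\|\big)\le2e^{-u^2/2}$$
for all $v,v'\in A$ and $u>0$. Then, for every $u>0$, with probability at least $1-e^{-u^2}$,
$$\sup_{v\in A}|Z_v|\le C\nu\Big(\mathbb E\sup_{v\in A}|\langle v,z\rangle|+u\sup_{v\in A}\|v\|\Big).$$

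**Fact 4 (Strongly log-concave concentration [4]).** Let $X$ have density proportional to $e^{-\phi(a)-d\|a\|^2/2}$ on a convex set, with $\phi$ convex. If $h$ is $\Lambda$-Lipschitz, then for all real $\lambda$,
$$\mathbb Ee^{\lambda(h(X)-\mathbb Eh(X))}\le e^{\lambda^2\Lambda^2/(2d)}.$$

We also use *Gaussian monotonicity*: the expected seminorm of a centered Gaussian vector is nondecreasing in its covariance. This follows by adding an independent Gaussian vector and applying Jensen's inequality.

## B Proofs for Lemma 1 and Theorem 1

### B.1 Proof for Lemma 1

Write $p=p_\Delta\propto e^{-d\phi}$, where $\phi=\Delta/R+\|\cdot\|^2/2$ is convex and nonnegative. Put
$$\tau=\frac1{2(1+\phi(a))},\qquad X'=(1-\tau)X+\tau a.$$
For $x\in K$, the density of $X'$ at $x'=(1-\tau)x+\tau a$ is at most $(1-\tau)^{-d}p(x)$. Convexity gives $\phi(x')\le\phi(x)+\tau\phi(a)$, so $p(x)\le e^{d/2}p(x')$. The density of $X'$ is therefore at most $(2\sqrt e)^dp$ everywhere. Hence
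$$\tau|\langle a,\theta\rangle|\le\|\langle X',\theta\rangle\|_{L_d}+\|\langle X,\theta\rangle\|_{L_d}\le(2\sqrt e+1)\|\langle X,\theta\rangle\|_{L_d}.$$
The lemma follows because $1/\tau\le3(1+\Delta(a)/R)$ and $3(2\sqrt e+1)<13$. ∎

### B.2 Proof for Theorem 1

For $s\in I$, define
$$\Sigma_s=\mathbb E_{X\sim p_{\Delta_s}}XX^\top,\qquad N_s(\theta)=\big(\mathbb E_{X\sim p_{\Delta_s}}|\langle X,\theta\rangle|^d\big)^{1/d}.$$
Each $\Sigma_s$ is invertible because $K$ spans $\mathbb R^d$. Let $U=V/n$ and
$$\mathcal Z=\{0\}\cup\Big\{\frac a{1+\max_{s\in I}\Delta_s(a)/R}:a\in K\Big\},\qquad N(\theta)=\sup_{v\in\mathcal Z}|\langle v,\theta\rangle|.$$
By Lemma 1 and Fact 1,
$$N(\theta)\le13N_s(\theta)\le Cd\|\theta\|_{\Sigma_s}\qquad\text{for every }s\in I.\tag{3}$$
By homogeneity, it suffices to bound $\|(\hat Q-Q)v\|_{\mathcal Y}$ uniformly over $v\in\mathcal Z$.

**Step 1: the samples cover every direction.** Consider the norm $\|\theta\|_K=\max_{a\in K}|\langle a,\theta\rangle|$. Lemma 1, Fact 1 and $\Delta_s\le7R\sqrt T$ give
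$$\|\theta\|_{\Sigma_s}\le\|\theta\|_K\le\Gamma\|\theta\|_{\Sigma_s},\qquad\Gamma=Cd\sqrt T.$$

Fix $\theta$. Given the past, the event $|\langle a_s,\theta\rangle|\ge2c_0\|\theta\|_{\Sigma_s}$ has probability at least $3/8$ by Fact 1. By the Azuma–Hoeffding inequality, it occurs in at least $n/4$ rounds, except with probability $e^{-n/32}$.

Take an $\varepsilon$-net of the unit sphere of $\|\cdot\|_K$, in that norm, with $\varepsilon=c_0/(2\Gamma)$ and at most $(3/\varepsilon)^d$ points. If $C_1$ is large enough, the preceding conclusion holds at every net point with probability at least $1-\delta/(4T)$. We work on this event, which is determined by $(a_s,\Delta_s)_{s\in I}$.

Let $\|\theta\|_K=1$ and let $\theta'$ be a nearest net point. In at least $n/4$ rounds,
$$|\langle a_s,\theta\rangle|\ge2c_0\|\theta'\|_{\Sigma_s}-\varepsilon\ge2c_0\|\theta\|_{\Sigma_s}-2\varepsilon\ge c_0\|\theta\|_{\Sigma_s}.$$
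In particular, $U$ is invertible. By Markov's inequality, at most $n/8$ rounds have $\langle a_s,\theta\rangle^2>8\|\theta\|_U^2$. Consequently, for every $\theta$,
$$\#\big\{s\in I:\|\theta\|_{\Sigma_s}\le(3/c_0)\|\theta\|_U\big\}\ge n/8.\tag{4}$$
Together, (3) and (4) give $N(\theta)\le Cd\|\theta\|_U$ for every $\theta$. Equivalently,
$$\sup_{v\in\mathcal Z}\|U^{-1/2}v\|\le Cd.\tag{5}$$

**Step 2: the width for one round.** Fix $s\in I$. Write $X\sim p_{\Delta_s}$ as $\mu+BY$, where $Y\in\mathbb R^d$ is log-concave with mean zero and identity covariance. If the affine hull of $K$ has dimension $d-1$, we pad $Y$ with an independent Gaussian coordinate. Then $\Sigma_s=\mu\mu^\top+BB^\top$.

Let $\xi\sim\mathcal N(0,\Sigma_s^{-1})$. The variable $\langle\mu,\xi\rangle$ has variance at most one, and $B^\top\xi$ has covariance at most the identity. The triangle inequality, Gaussian monotonicity and Fact 2 give
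$$\mathbb EN_s(\xi)\le1+Cd\log^2(1+d).$$
By (3),
$$\mathbb EN(\xi)\le CdL^2.\tag{6}$$

**Step 3: the width for the batch.** Define the positive definite matrices
$$M_s=\big(U^{-1/2}\Sigma_sU^{-1/2}\big)^{-1/2},\qquad\bar M=\frac1n\sum_{s\in I}M_s.$$
Let $x$ be a unit vector and $\theta=U^{-1/2}x$, so that $\|\theta\|_U=1$. Jensen's inequality in an eigenbasis of $M_s$ gives
$$x^\top M_sx\ge(x^\top M_s^{-2}x)^{-1/2}=\|\theta\|_{\Sigma_s}^{-1}.$$
By (4), $x^\top\bar Mx\ge c_0/24$. Every eigenvalue of $\bar M$ is therefore at least $c_0/24$. Gaussian monotonicity and convexity of $N$ now yield
$$\frac{c_0}{24}\,\mathbb EN(U^{-1/2}z)\le\mathbb EN(U^{-1/2}\bar Mz)\le\frac1n\sum_{s\in I}\mathbb EN(U^{-1/2}M_sz),$$
where the expectations are over $z$ only. The vector $U^{-1/2}M_sz$ has covariance $\Sigma_s^{-1}$. Hence (6) gives
$$\mathbb E\sup_{v\in\mathcal Z}|\langle U^{-1/2}v,z\rangle|\le CdL^2.\tag{7}$$

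**Step 4: the noise.** Condition on $(a_s,\Delta_s)_{s\in I}$. By the second property of an exploring batch, this does not change the law of $(w_s)_{s\in I}$. We have
$$(\hat Q-Q)v=\sum_{s\in I}\langle a_s,V^{-1}v\rangle w_s(a_s),\qquad\sum_{s\in I}\langle a_s,V^{-1}v\rangle^2=\frac{\|U^{-1/2}v\|^2}n.$$
By the triangle inequality and Assumption 1, the process $Z_x=\|(\hat Q-Q)U^{1/2}x\|_{\mathcal Y}$ on $U^{-1/2}\mathcal Z$ satisfies the hypothesis of Fact 3 with $\nu=\sigma/\sqrt n$. Take $u^2=\log(4T/\delta)\le2L$ and apply (5) and (7). Except with probability $\delta/(4T)$,
$$\sup_{v\in\mathcal Z}\|(\hat Q-Q)v\|_{\mathcal Y}\le C_2\sigma dL^2/\sqrt n.$$
Adding the failure probability from Step 1 completes the proof. ∎

## C Proof for Theorem 2

If $n_0\ge T$, the claim follows from $\mathcal R_T\le2GT$. Assume $n_0<T$.

**Step 1: the epochs.** By induction, $n_k\ge2T^{1-2^{-k}}$ for $k\ge1$. Thus $n_J\ge T$, and there are at most $J$ fits.

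If epoch $k\ge1$ is started, then $n_{k-1}\le T$, and so $2n_{k-1}\le n_k\le3\sqrt{Tn_{k-1}}$. It follows that epoch $k-1$ ends by time $2n_{k-1}$. With $D(a)=\max_{t\le T}\Delta_t(a)$, it also follows that
$$\sum_{t=1}^T\beta_t(a)\le3J\omega\sqrt T\Big(1+\frac{D(a)}R\Big)\le\frac{R+D(a)}8.\tag{8}$$

**Step 2: the surrogates are convex and Lipschitz.** We show by induction over epochs that $\beta_t$ is convex and $(G/4)$-Lipschitz, and that $h_t$ is convex and $3G$-Lipschitz. This is clear in $I_0$.

Suppose it holds through epoch $k-1$. For $s\in I_{k-1}$, the gap $\Delta_s$ is convex and $6Gn_{k-1}$-Lipschitz. For $t\in I_k$, the function $\beta_t$ is therefore convex, with Lipschitz constant at most $6G\omega\sqrt{n_{k-1}}/R\le G/4$. The infimum in (2) is convex and $2G$-Lipschitz, which completes the induction. These properties hold on every sample path. In particular, $\Delta_t\le6GT\le6R\sqrt T$.

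**Step 3: the surrogates are accurate.** Observations from an epoch are not used until that epoch ends, and the adversary sees only actions. The actions and gaps within an epoch are therefore functions of earlier noise and of the players' internal randomness. Hence every completed epoch is an exploring batch.

By Theorem 1 and a union bound, with probability at least $1-\delta/2$,
$$\|(\hat Q_t-Q)a\|_{\mathcal Y}\le\beta_t(a)\qquad\text{for all }t>n_0,\ a\in K.\tag{9}$$
On this event, $|\ell_t(b,\hat Q_tb)-f_t(b)|\le\beta_t(b)$ for all $b\in K$. Choosing $b=a$ shows that the infimum in (2) is at most $f_t(a)+\beta_t(a)$. Since $f_t-\beta_t$ is $2G$-Lipschitz, the infimum is at least $f_t(a)-\beta_t(a)$. Thus
$$f_t+2\beta_t\le h_t\le f_t+4\beta_t\qquad(t>n_0).\tag{10}$$

**Step 4: the tracking sequence.** The optimality condition for $x_{t+1}$ gives, for every $b\in K$,
$$h_t(x_{t+1})-h_t(b)\le\frac{\|x_t-b\|^2-\|x_{t+1}-b\|^2-\|x_{t+1}-x_t\|^2}{2\gamma}.$$
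Adding $h_t(x_t)-h_t(x_{t+1})\le3G\|x_{t+1}-x_t\|$ yields
$$h_t(x_t)-h_t(b)\le\frac{\|x_t-b\|^2-\|x_{t+1}-b\|^2}{2\gamma}+\frac{9G^2\gamma}2.$$
On any interval of rounds, the regret against any $b$ is therefore at most $2/\gamma+9G^2\gamma T/2=6G\sqrt T$.

Given $a\in K$, choose $s$ with $\Delta_s(a)=D(a)$. Compare with a minimizer of $H_{s-1}$ on rounds $1,\dots,s-1$, and with $a$ on rounds $s,\dots,T$. This gives
$$\sum_{t=1}^Th_t(x_t)\le H_T(a)-D(a)+12G\sqrt T.\tag{11}$$

**Step 5: the Gibbs sequence.** Let $\bar h_t=\int_Kh_t\,p_{\Delta_t}$ and
$$W_t=\int_K\exp\Big(-\frac dRH_t(x)-\frac d2\|x\|^2\Big)dx.$$
By Fact 4,
$$\frac{W_t}{W_{t-1}}=\int_Ke^{-dh_t/R}\,p_{\Delta_t}\le\exp\Big(-\frac dR\bar h_t+\frac{9G^2d}{2R^2}\Big).$$
We have $W_0\le\operatorname{vol}K$. On the set $a+(K-a)/T\subset K$, we have $H_T\le H_T(a)+6G$. Hence
$$W_T\ge T^{-d}\operatorname{vol}(K)\exp\Big(-\frac dR\big(H_T(a)+6G\big)-\frac d2\Big).$$
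Taking logarithms, telescoping and using $R\ge G\sqrt T$, we obtain
$$\sum_{t=1}^T\bar h_t\le H_T(a)+6G+R\log T+\frac R2+\frac{9G^2T}{2R}\le H_T(a)+R\log T+11R.\tag{12}$$

**Step 6: the cancellation.** The function $h_t$ is determined before $a_t$ is drawn, and its values lie in an interval of length $6G$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$,
$$\sum_th_t(a_t)\le\frac12\sum_th_t(x_t)+\frac12\sum_t\bar h_t+6G\sqrt{TL}.\tag{13}$$
On the intersection of (9) and (13), for every $a\in K$,
$$
\begin{aligned}
\sum_{t>n_0}\big[f_t(a_t)+2\beta_t(a_t)-f_t(a)\big]
&\le\sum_th_t(a_t)-H_T(a)+\frac{R+D(a)}2\\
&\le\frac R2\log T+12R+6G\sqrt{TL}.
\end{aligned}\tag{14}
$$
The first line uses (8) and (10). The second uses (11)–(13), where the term $-D(a)/2$ from (11) cancels $D(a)/2$.

The first $n_0$ rounds add at most $2Gn_0$ to the regret. Since $\beta_t\ge0$, substituting $R$ and $n_0$ proves the theorem. ∎

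## D Proof for Theorem 3

**Changing losses.** Let $Qa=G\langle e_1,a\rangle$ and $\ell_t(a,y)=\epsilon_ty$, with independent uniform signs $\epsilon_t$. Every learner has expected loss zero. By Khintchine's inequality,
$$\mathbb E\mathcal R_T=G\,\mathbb E\Big|\sum_t\epsilon_t\Big|\ge G\sqrt{T/2}.$$

**Unknown transform.** Let $\ell_t(a,y)=y$ and $Qa=\langle\theta,a\rangle$. Draw $\theta$ with independent $\mathcal N(0,v)$ coordinates, where $v=\alpha^2/d$ and $\alpha\le G/16$. The regret in round $t$ is $\langle\theta,a_t\rangle+\|\theta\|$, which lies in $[0,2\|\theta\|]$.

Let $m_t$ be the posterior mean after $t$ rounds, and let $\lambda_i$ be the eigenvalues of $\sum_{s\le t}a_sa_s^\top$. At most $t$ of them are nonzero, and their sum is at most $t$. The posterior covariance has eigenvalues $(1/v+\lambda_i/\sigma^2)^{-1}$. Therefore
$$\mathbb E\|m_t\|^2=\mathbb E\sum_i\frac{v^2\lambda_i}{\sigma^2+v\lambda_i}\le\alpha^2t\min\Big\{\frac1d,\frac{\alpha^2}{\sigma^2d^2}\Big\}.$$
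This is at most $\alpha^2/4$ for all $t<n$ under either of the choices
$$(n,\alpha)=\Big(T,\ \min\Big\{\frac G{16},\frac{\sigma d}{2\sqrt T}\Big\}\Big),\qquad(n,\alpha)=\Big(\min\{T,\lceil d/4\rceil\},\ \frac G{16}\Big).$$

In both cases, $\mathbb E\langle\theta,a_t\rangle\ge-\mathbb E\|m_{t-1}\|\ge-\alpha/2$ for $t\le n$. Also, $\mathbb E\|\theta\|\ge\mathbb E\|\theta\|_1/\sqrt d\ge3\alpha/4$. The event $\|\theta\|>G$ contributes at most $2\mathbb E\|\theta\|^2/G\le\alpha/8$ to the expected regret of a round. Hence some $\theta$ with $\|\theta\|\le G$ has expected regret at least $n\alpha/8$.

We have obtained lower bounds of order $G\sqrt T$, $\min\{GT,\sigma d\sqrt T\}$ and $G\min\{T,d\}$. The largest is at least a third of their sum, which proves the theorem. ∎

## E Proofs for Corollaries 1 and 2

**Corollary 1.** Ellipsoidal rounding of symmetric bodies [12, Section 4.6] finds, in polynomial time, linear coordinates in which $\operatorname{conv}(K\cup-K)$ lies between the centered balls of radii $1/(d+1)$ and $1$. In these coordinates $\|Q\|_{\mathrm{op}}\le d+1$, so Theorem 2 applies with $G=d+1$. If $d\le\sqrt T$, then $Gd\le2d\sqrt T$. Otherwise $\mathcal R_T\le2T\le2d\sqrt T$.

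For linear bandits, the loss $\ell_t(a,y)=y$ is known in advance. All actions of an epoch can then be generated at its start, so each epoch is one batch. ∎

**Corollary 2.** We shrink each proposed action toward the origin, as in [16]. Let $\psi(y)=\inf\{\lambda>0:y\in\lambda S\}$ be the gauge of $S$. It is convex and $(1/\rho)$-Lipschitz. Define
$$\tilde\ell_t(a,y)=\ell_t(a,y)+G(\psi(y)-1)_+,\qquad\tilde f_t(a)=\tilde\ell_t(a,Qa).$$
These losses satisfy Assumption 2 for the norm $\kappa\|\cdot\|_{\mathcal Y}$, with $\kappa G$ in place of $G$.

Run Algorithm 1 on these losses with noise parameter $\kappa^2\sigma$. When it proposes $a_t$, play $a_t/\lambda_t$ and return $\lambda_t$ times the observed output. Here $\lambda_t=\kappa$ in $I_0$, and afterwards
$$\lambda_t=\min\Big\{\kappa,\ \max\Big\{1,\ \psi(\hat Q_ta_t)+\frac{\beta_t(a_t)}{\kappa\rho}\Big\}\Big\}.$$
The returned output is $Qa_t+\lambda_tw_t(a_t/\lambda_t)$. The factors $\lambda_t\le\kappa$ do not depend on the noise of the current epoch, so we may also condition on them in Step 4 of Appendix B.2. Thus (9) holds in the scaled norm, and (14) holds for $\tilde f_t$.

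By (9), $|\psi(\hat Q_ta_t)-\psi(Qa_t)|\le\beta_t(a_t)/(\kappa\rho)$ for $t>n_0$. In every round, $\psi(Qa_t)\le G/\rho\le\kappa$. Hence $\lambda_t\ge\psi(Qa_t)$, and every played action is safe.

For $t>n_0$, we also have $\lambda_t-1\le(\psi(Qa_t)-1)_++2\beta_t(a_t)/(\kappa\rho)$. Since $G\le\kappa\rho$,
$$f_t(a_t/\lambda_t)\le f_t(a_t)+G(\lambda_t-1)\le\tilde f_t(a_t)+2\beta_t(a_t).$$
On safe actions, $\tilde f_t=f_t$. The regret bound follows from (14), after adding $2Gn_0$ for the first epoch. ∎

## F Efficient computation

We count arithmetic operations, oracle calls and vector operations in $\mathcal Y$. We may assume $\sigma\le G\sqrt T$, since otherwise every algorithm satisfies the bound of Theorem 2.

**Subroutines.** We use two standard algorithms. A convex function on $K$ can be minimized from approximate evaluations, to a fraction $\varepsilon$ of its range, in time polynomial in $d$, $\log(1/r)$ and $\log(1/\varepsilon)$ [12]. A log-concave density on $K$ can be sampled to total variation distance $\varepsilon$ in time polynomial in these quantities and in the range of the log-density [18]. Sampling also tolerates small errors in evaluating the log-density [3].

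On the event (9), every function that we minimize has range at most $G\cdot\mathrm{poly}(d,T,L)$. Every log-density has range $O(d\sqrt T)$. We stop each subroutine at the corresponding polynomial time limit.

**Efficient evaluation.** Each $\hat Q_t$ is stored as $d$ elements of $\mathcal Y$, and each value $\min_KH_{t-1}$ is stored as a number. To evaluate $H_t(a)$, we first solve the at most $t$ convex problems in (2). None of them involves $\beta_s$ or any earlier surrogate. We then compute $\beta_s(a)$, $h_s(a)$ and $H_s(a)$ in order of increasing $s$, using only sums and maxima. Thus the depth of nested optimization does not grow with the number of epochs.

**Numerical errors.** Three approximations affect the analysis.

1. Replace $\min_KH_{t-1}$ by a lower estimate within $G$. The gaps remain exactly convex, nonnegative and at most $7R\sqrt T$, so Theorem 1 still applies. The right side of (11) increases by at most $G$.
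2. Compute each $x_{t+1}\in K$ to within distance $T^{-2}$, which is possible by strong convexity. The telescoping sum in Step 4 of Appendix C changes by $O(G)$.
3. Sample each $X_t$ to total variation distance $\delta/T$. Coupling with exact samples adds at most $\delta$ to the failure probability.

After halving $\delta$, the bound of Theorem 2 holds for this implementation with a larger universal constant.
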